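# Optimal Weighted Averaging of Smooth Convex Linear Models Gains Exactly a Logarithmic Factor in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal weighted average (OWA) trains a linear model on each of $m$ machines with $n$ data points, then fits a linear combination of these models in a second round. We determine what this round gains for convex losses with a Lipschitz derivative, bounded data and gradients, and a unit ridge penalty. If the dimension satisfies $d\ge 2+\log m$, $n\ge C\log^2m$, and the second round uses at least $n\log m$ points, the worst-case mean squared error of OWA is $\Theta(1/(n\log m))$. No other use of the same messages does better. We also find the exact worst-case rate of the best convex combination in each dimension $d\ge2$, for $n\ge Cm^{2/(d-1)}\log^2 m$. The upper bounds rest on a halfspace depth inequality for empirical risk minimizers.

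## 1. INTRODUCTION

A convenient way to learn from data stored on many machines is to fit one model per machine and merge the results. Merging rules come in two kinds. The first kind sees only the local models. Averaging is the standard example, and it reduces their variance while keeping their bias. The second kind returns to the data to decide how to merge.

The OWA algorithm of *Optimal Distributed Learning with Two Rounds of Communication* (Anonymous) is of the second kind. It minimizes the empirical risk over the span of the $m$ local models. That paper observes that lower bounds for one-round merging do not cover OWA. It claims the pooled mean squared error (MSE) $O(1/(mn))$ under a sub-Gaussian tail condition and a two-sided quadratic growth condition.

We ask how close the span can be guaranteed to come to the truth. We work in a well-conditioned convex class with both properties. One machine has worst-case MSE $\Theta(1/n)$ in this class, and so does averaging. For $d\ge2+\log m$ and $n\ge C\log^2m$, we show that the second round improves this by a factor of order exactly $\log m$.

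The lower bound needs only about $\log m$ dimensions, so it applies when machines vastly outnumber parameters. In the hard instance, every local model errs in the same direction and thereby hides one coordinate of the data. The upper bound shows that errors cannot be more one-sided than this. It requires no symmetry, density, or second derivative.

Section 2 defines the estimators and summarizes the rates. Section 3 discusses earlier work. Section 4 proves the upper bounds. Section 5 proves the lower bounds and shows that sending one data point per machine avoids them.

## 2. WEIGHTED AVERAGES OF LOCAL MODELS

### 2.1. Problem Setting

A data point is $z=(x,y)\sim P$, with $x\in\mathbb R^d$ and $y\in\mathbb R$. For a loss $\ell$ and a dataset $Z$, put

$$f(\theta,z)=\ell(y,x^{\mathsf T}\theta)+\tfrac12\|\theta\|^2,\qquad L(\theta)=\mathbb Ef(\theta,z),\qquad L_Z(\theta)=\frac1{|Z|}\sum_{z\in Z}f(\theta,z).$$

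We assume $L$ is finite. The target $\theta^*$ is its minimizer. The empirical risk minimizer (ERM) $\hat\theta_Z$ minimizes $L_Z$.

Each of $m\ge3$ machines holds an independent set $Z_i$ of $n$ i.i.d. points and computes $\hat\theta_i=\hat\theta_{Z_i}$. Write

$$\hat\Theta^{owa}=\operatorname{span}\{\hat\theta_1,\dots,\hat\theta_m\},\qquad \hat\Theta^{cvx}=\operatorname{conv}\{\hat\theta_1,\dots,\hat\theta_m\}.$$

Let $Z^{owa}$ contain $n^{owa}\le n$ points from each machine, chosen independently of their values. The OWA estimator $\hat\theta^{owa}$ minimizes $L_{Z^{owa}}$ over $\hat\Theta^{owa}$.

**Definition 1.** *An estimator is* span-based *if it is a possibly randomized function of $\hat\theta_1,\dots,\hat\theta_m$ and of the projections $(x^{\mathsf T}\hat\theta_1,\dots,x^{\mathsf T}\hat\theta_m,y)$ of all $mn$ data points. Its output may be any vector in $\mathbb R^d$.*

OWA is span-based for every $n^{owa}$. It remains so under any penalty or cross-validation rule for the weights.

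Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line, and $C_0$ is a sufficiently large universal constant.

### 2.2. Summary of Rates

For an integer $q\ge1$, define

$$\psi_q(m)=\frac{m^{-2/q}}{\min(q,\log m)}.$$

Worst cases below are taken over the Smoothness Condition of Section 4.1. For $d\ge2$ and $n\ge C_0m^{2/(d-1)}\log^2m$, Theorems 2 and 4 give

$$\sup_{P,\ell}\ \mathbb E\operatorname{dist}(\theta^*,\hat\Theta^{cvx})^2=\Theta\!\left(\frac{\psi_{d-1}(m)}{n}\right).\tag{1}$$

For $d\ge3$, $n\ge C_0m^{2/(d-2)}\log^2m$ and $n^{owa}=n$, Theorems 3 and 4 give

$$\frac{c\,\psi_{d-2}(m)}{n}\le\inf_{\hat\theta\text{ span-based}}\ \sup_{P,\ell}\mathbb E\|\hat\theta-\theta^*\|^2\le\sup_{P,\ell}\mathbb E\|\hat\theta^{owa}-\theta^*\|^2\le\frac{C\,\psi_{d-1}(m)}{n}.\tag{2}$$

The two ends of (2) agree up to constants when $d\ge2+\sqrt{\log m}$. Both have order $1/(n\log m)$ when $d\ge2+\log m$. In that case it is enough that $mn^{owa}\ge n\log m$.

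In fixed dimension, with $n\ge C_0m\log^2m$ and $n^{owa}=n$, OWA attains the pooled rate uniformly for $d\le3$ and fails to do so for $d\ge5$.

## 3. RELATED WORK

Earlier work either analyzes particular merging rules or bounds whole families of them.

### 3.1. Alternative estimators

Zhang et al. (2013) prove that averaging has MSE $O(1/(mn)+1/n^2)$ under conditions that include a Lipschitz Hessian. They also give a one-sided quadratic loss for which the local bias has order $n^{-1/2}$. Our hard instance builds on that source of bias. A biased mean does not by itself defeat data-dependent weights, so we must displace all $m$ models at once. Shamir et al. (2014) give a different failure of averaging, caused by weak strong convexity.

Dobriban and Sheng (2020) optimize the weights for ridge regression in a random-effects model. Tepavčević et al. (2026) study deterministic weights when the server has its own data. Izbicki and Shelton (2019) present a one-round form of OWA, and Lu et al. (2024) report experimentally that OWA degrades as the number of partitions grows. We know of no earlier matching worst-case bounds for data-dependent weights in the class studied here.

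The geometric median (Minsker, 2015) and the Radon machine (Kamp et al., 2017) return points of $\hat\Theta^{cvx}$ when applied to local ERMs. Our lower bounds therefore cover them.

### 3.2. Performance bounds

Liu and Ihler (2014) show that, in curved models, rules that see only the local estimates stay at squared distance $\Omega(1/n^2)$ from the pooled estimate. Salehkaleybar et al. (2021) prove lower bounds for one-round protocols with limited bits and general smooth losses. Neither result covers OWA's second round. Braverman et al. (2016) allow interaction but restrict the number of bits. Our lower bounds allow unlimited precision and restrict the content of the messages.

The upper bounds use halfspace depth. Kuchibhotla (2021) bounds the median bias of a univariate convex M-estimator through the sign of the score. Theorem 1 is a multivariate counterpart. Hayakawa et al. (2023) relate depth to random convex hulls, and we use their theorem in low dimension.

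Proving Theorem 1 requires a lower bound on the probability that a sum lands near a prescribed point. Beck (1983) proves bounds of this type for random signs. We need asymmetric summands and constants independent of the dimension. Our change of measure is a discrete version of the drift construction of Föllmer; see Lehec (2013).

## 4. ANALYSIS

### 4.1. The Smoothness Condition

**The Smoothness Condition.** *For every $y$, the function $\ell(y,\cdot)$ is convex and has a $1$-Lipschitz derivative. Almost surely, $\|x\|\le1$ and $\|\nabla f(\theta^*,z)\|\le1$.*

We assume this condition throughout Section 4. It makes $L$ and every $L_Z$ $1$-strongly convex with $2$-Lipschitz gradient. Hence

$$\tfrac12\|\theta-\hat\theta_Z\|^2\le L_Z(\theta)-L_Z(\hat\theta_Z)\le\|\theta-\hat\theta_Z\|^2,\tag{3}$$

and the same holds for $L$ around $\theta^*$. Strong convexity and $\mathbb E\nabla f(\theta^*,z)=0$ give

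$$\|\hat\theta_Z-\theta^*\|\le\|\nabla L_Z(\theta^*)\|,\qquad \mathbb E\|\hat\theta_Z-\theta^*\|^2\le1/|Z|.\tag{4}$$

By the bounded differences inequality, $\|\hat\theta_Z-\theta^*\|\le(1+\sqrt{2t})/\sqrt{|Z|}$ with probability at least $1-e^{-t}$.

Thus the two hypotheses of the OWA paper hold with universal constants. Here we read "sub-Gaussian" in its usual sense and center each quadratic bound at the minimizer of the objective concerned.

### 4.2. Analyzing the ERM estimator

We first show that every halfspace containing a small ball around $\theta^*$ has a substantial chance of containing the ERM.

**Theorem 1.** *Let $d\ge2$, $q=d-1$, $1\le\gamma\le c\sqrt n$ and $\rho=\min(q,\gamma)$. Let $\Delta=\hat\theta_Z-\theta^*$ with $|Z|=n$. For every unit vector $v$,*

$$\Pr\left[\langle v,\Delta\rangle\le\frac{C\sqrt\rho}{\gamma\sqrt n},\ \ \|\Delta\|\le\frac C{\sqrt n}\right]\ge c\left(1+\frac\gamma q\right)^{-q(1+C\gamma/\sqrt n)}.\tag{5}$$

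The main tool is the following lemma, proved in the Appendix. It steers a sum toward a target at nearly the cost that Gaussian summands would incur.

**Lemma 1.** *Let $\xi(z)\in\mathbb R^d$ have mean zero and covariance $V$ under $P$, with $\|\xi\|\le1$. Let $K\succ0$, $U\ge1$ and $\mu^{\mathsf T}K\mu\le U$. Put*

$$\Gamma=V^{1/2}(I+V^{1/2}KV^{1/2})^{-1}V^{1/2},\qquad\Lambda=\log\det(I+V^{1/2}KV^{1/2}),$$

*and assume $\delta:=10\sqrt{U\operatorname{tr}K/n}\le1/2$. Let $S=n^{-1/2}\sum_{j=1}^n\xi(z_j)$. There are a law $Q$ for $(z_1,\dots,z_n)$ and a random vector $\tilde S$ such that:*

1. *Under $Q$, each $z_j$ has conditional density at most $2$ with respect to $P$, given its predecessors.*
2. *$Q[\tilde S=S]\ge19/20$, $\ \mathbb E_Q\tilde S=\Gamma K\mu$, and $\operatorname{Cov}_Q\tilde S\preceq4\Gamma$.*
3. *Every event $E$ with $Q[E]\ge1/2$ satisfies $P^n[E]\ge\exp(-\Lambda/2-C(U+\delta\Lambda))$.*

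*Proof of Theorem 1.* Take $\xi(z)=\nabla f(\theta^*,z)$. Let $\Sigma=\mathbb Exx^{\mathsf T}$ and $\hat\Sigma=\frac1n\sum_jx_jx_j^{\mathsf T}$.

*Step 1: a deterministic bound.* Difference quotients of the derivative of $\ell(y,\cdot)$ lie in $[0,1]$. So the equation $\nabla L_Z(\hat\theta_Z)=0$ can be written as

$$\sqrt n\,\Delta=-(I+H)^{-1}S,\qquad0\preceq H\preceq\hat\Sigma.$$

In particular $\sqrt n\|\Delta\|\le\|S\|$. Write $S=\alpha v+w$ with $w\perp v$. Then

$$\sqrt n\langle v,\Delta\rangle=-\alpha\,v^{\mathsf T}(I+H)^{-1}v+v^{\mathsf T}(I+H)^{-1}Hw\le(-\alpha)_++\sqrt{w^{\mathsf T}\hat\Sigma w}.\tag{6}$$

It therefore suffices to steer $S$ near a half-line. This is why the relevant dimension is $d-1$.

*Step 2: the choice of $K$ and $\mu$.* Let $\Pi=I-vv^{\mathsf T}$ and define

$$A=\tfrac12\Pi(\Sigma+I/d)\Pi,\qquad J=I+\gamma^2V^{1/2}AV^{1/2},\qquad\tau=v^{\mathsf T}V^{1/2}J^{-1}V^{1/2}v.$$

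With the convention $1/0=\infty$, set

$$\kappa=\min(\gamma^2,1/\tau),\qquad K=\gamma^2A+\kappa vv^{\mathsf T},\qquad\mu=20v/\sqrt\kappa.$$

Then $K\succ0$, $\operatorname{tr}K\le2\gamma^2$ and $\mu^{\mathsf T}K\mu=400$. Lemma 1 applies with $U=400$ and $\delta\le C\gamma/\sqrt n$.

The matrix $A^{1/2}V^{1/2}$ has rank at most $q$. Its singular values $s_1,\dots,s_q$ satisfy $\sum_ks_k\le\sqrt{\operatorname{tr}A\operatorname{tr}V}\le1$. The rank-one determinant formula and concavity give

$$\Lambda=\sum_k\log(1+\gamma^2s_k^2)+\log(1+\kappa\tau)\le2q\log(1+\gamma/q)+\log2.\tag{7}$$

Since $\Gamma\preceq V^{1/2}J^{-1}V^{1/2}$, we also have

$$\gamma^2\operatorname{tr}(A\Gamma)\le\sum_k\frac{\gamma^2s_k^2}{1+\gamma^2s_k^2}\le\sum_k\min(1,\gamma s_k)\le\rho.\tag{8}$$

*Step 3: behavior under $Q$.* We have $\Gamma\preceq V\preceq I$ and $\Gamma\preceq K^{-1}$. So the mean $\nu=\Gamma K\mu$ satisfies $\|\nu\|^2\le U$ and $\nu^{\mathsf T}K\nu\le U$. With (8), this yields

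$$\mathbb E_Q\|\tilde S\|^2\le U+4,\qquad\mathbb E_Q\,\tilde S^{\mathsf T}A\tilde S\le(U+4\rho)/\gamma^2.$$

By the Sherman–Morrison formula, $\omega:=v^{\mathsf T}\Gamma v=\tau/(1+\kappa\tau)$. The variable $\langle v,\tilde S\rangle$ has mean $20\sqrt\kappa\,\omega$ and variance at most $4\omega$. By Chebyshev's inequality, with probability at least $24/25$,

$$\langle v,\tilde S\rangle\ge20\sqrt\kappa\,\omega-10\sqrt\omega.$$

If $\kappa=1/\tau$, then $\kappa\omega=1/2$ and the right side is nonnegative. Otherwise $\omega\le\tau<\gamma^{-2}$, and the right side is at least $-10/\gamma$.

By part 1 of the lemma, the conditional mean of $x_jx_j^{\mathsf T}$ is at most $2\Sigma$. Hence $\hat\Sigma\preceq2\Sigma+Y$, where $Y$ is an average of martingale differences and $\mathbb E_Q\|Y\|_F^2\le1/n$.

Markov's inequality now shows that, with $Q$-probability at least $1/2$,

$$\|S\|\le C,\qquad S^{\mathsf T}AS\le C\rho/\gamma^2,\qquad\alpha\ge-10/\gamma,\qquad\|Y\|\le C/\sqrt n.\tag{9}$$

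*Step 4: conclusion.* Note that $2S^{\mathsf T}AS=w^{\mathsf T}\Sigma w+\|w\|^2/d$. On the event (9),

$$w^{\mathsf T}\hat\Sigma w\le C\rho/\gamma^2+C\|w\|^2/\sqrt n.$$

If $\gamma\le q$, then $\|w\|^2/\sqrt n\le C/\gamma=C\rho/\gamma^2$. If $\gamma>q$, then $d\le2\sqrt n$, so $\|w\|^2/\sqrt n\le4S^{\mathsf T}AS$. In both cases $w^{\mathsf T}\hat\Sigma w\le C\rho/\gamma^2$.

By (6), the event (9) implies the event in (5). Part 3 of the lemma and (7) bound its probability. □

### 4.3. Analyzing convex weights

We pass from depth to distance in two ways. The first is the perceptron argument of Novikoff (1962). The second is the following result.

**Lemma 2** (Hayakawa et al., 2023, Theorem 14 of the arXiv version). *Let $X$ be a random vector in $\mathbb R^d$ and let $\varepsilon\ge0$. Suppose $\Pr[\langle v,X\rangle\le\varepsilon]\ge p>0$ for every unit $v$. If $k\ge3d/p$, the convex hull of $k$ independent copies of $X$ comes within $\varepsilon$ of the origin with probability at least $1-2^{-d}$.*

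**Theorem 2.** *Let $d\ge2$ and $D=\operatorname{dist}(\theta^*,\hat\Theta^{cvx})$.*

*(a) If $n\ge C_0\log^2m$, then $\mathbb ED^2\le C/(n\log m)$.*

*(b) If $n\ge C_0m^{2/(d-1)}\log^2m$, then $\mathbb ED^2\le C\psi_{d-1}(m)/n$.*

*Proof.* Put $\Delta_i=\hat\theta_i-\theta^*$ and $q=d-1$.

(a) Use Theorem 1 with $\gamma=\max(1,\frac14\log m)$. Set $\varepsilon=C/\sqrt{\gamma n}$ and $R=C/\sqrt n$. For every unit $v$,

$$\Pr[\langle v,\Delta_i\rangle\le\varepsilon,\ \|\Delta_i\|\le R]\ge p:=ce^{-2\gamma}.$$

Note that $mp\ge c\sqrt m$.

Start with $u=\Delta_1$. For $i=2,\dots,m$, add $\Delta_i$ to $u$ if $\langle u,\Delta_i\rangle\le\varepsilon\|u\|$ and $\|\Delta_i\|\le R$. Each machine is accepted with conditional probability at least $p$. Each acceptance increases $\|u\|^2$ by at most $2\varepsilon\|u\|+R^2$. By induction, after $k$ acceptances,

$$\|u\|\le\|\Delta_1\|+k\varepsilon+R\sqrt k.$$

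The point $\theta^*+u/(k+1)$ lies in $\hat\Theta^{cvx}$. Therefore $D\le\varepsilon+(\|\Delta_1\|+R)/\sqrt{k+1}$.

Given $\Delta_1$, the final $k$ stochastically dominates $\operatorname{Bin}(m-1,p)$, so the conditional mean of $1/(k+1)$ is at most $1/(mp)$. By (4),

$$\mathbb ED^2\le2\varepsilon^2+\frac C{nmp}\le\frac C{n\log m}.$$

(b) Let $c_1\le1$ be a universal constant chosen below. If $q>c_1\log m$, then $\psi_q(m)\ge e^{-2/c_1}/\log m$ and (a) suffices. Assume $q\le c_1\log m$, and put $t_0=m^{-1/q}$.

For $t\in[t_0,1]$, take $\gamma=q/t$. Then

$$\gamma\log(2/t)\le2m^{1/q}\log m\le2\sqrt{n/C_0}.$$

Theorem 1 therefore verifies the hypothesis of Lemma 2 with $\varepsilon(t)=Ct/\sqrt{qn}$ and $p(t)=(ct)^q$.

Let $D'$ be the distance from $\theta^*$ to the convex hull of $\hat\theta_2,\dots,\hat\theta_m$. Split these machines into disjoint groups of size $\lceil3d/p(t)\rceil$ and apply Lemma 2 to each group. Since $d\le2^q$ and $m=t_0^{-q}$,

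$$\Pr[D'>\varepsilon(t)]\le2^{-\lfloor(m-1)p(t)/(4d)\rfloor}\le2\exp\!\big(-(c_2t/t_0)^q\big).\tag{10}$$

Here $c_2\in(0,1)$ is universal and does not depend on $c_1$. For $t\ge t_0/c_2$, the right side is at most $2e^{-c_2t/t_0}$. Integrating this tail gives

$$\mathbb E\min(D',\varepsilon(1))^2\le Ct_0^2/(qn).$$

Choose $c_1$ small enough that $c_2^q\ge m^{-1/2}$. Then (10) gives $\Pr[D'>\varepsilon(1)]\le2e^{-\sqrt m}$. On that event use $D\le\|\Delta_1\|$, which is independent of $D'$. Thus

$$\mathbb ED^2\le\frac{Cm^{-2/q}}{qn}+\frac{2e^{-\sqrt m}}n\le\frac{C\psi_q(m)}n.\qquad\square$$

### 4.4. Analyzing OWA

**Theorem 3.** *With $D$ as in Theorem 2,*

$$\mathbb E\|\hat\theta^{owa}-\theta^*\|^2\le C\,\mathbb ED^2+\frac C{mn^{owa}}.$$

*In particular, the MSE is $O(1/(n\log m))$ in every dimension if $n\ge C_0\log^2m$ and $mn^{owa}\ge n\log m$.*

*Proof.* We use the quadratic comparison from the OWA paper. Let $\theta'$ be the unconstrained ERM on $Z^{owa}$. Let $\bar\theta$ be the point of $\hat\Theta^{cvx}$ nearest to $\theta^*$. Since $\bar\theta\in\hat\Theta^{owa}$, inequality (3) gives

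$$\|\hat\theta^{owa}-\theta'\|^2\le2\|\bar\theta-\theta'\|^2.$$

Apply the triangle inequality, and then (4) to $\theta'$. The last statement follows from Theorem 2(a), after appending a zero coordinate if $d=1$. □

The proof does not require $Z^{owa}$ to be independent of the local models.

## 5. LOWER BOUNDS

We construct hard instances first for a smooth loss and then for a nonsmooth one. The distributions depend on $m$ and $n$, but the losses are fixed.

### 5.1. The Squared Hinge Loss

**Theorem 4.** *Let $\ell(y,u)=\frac12(y-u)_+^2$, $q\ge1$ and $n\ge C_0m^{2/q}\log^2m$. The following statements hold with distributions that satisfy the Smoothness Condition.*

*(a) If $d\ge q+1$, there is a distribution for which $\operatorname{dist}(\theta^*,\hat\Theta^{cvx})^2\ge c\psi_q(m)/n$ with probability at least $3/4$.*

*(b) If $d\ge q+2$, there are two distributions such that every span-based estimator has $\|\hat\theta-\theta^*\|^2\ge c\psi_q(m)/n$ with probability at least $3/8$ under one of them.*

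*Proof.* Set

$$r=\min(q,\lceil\log m\rceil),\qquad u=\frac{m^{-1/r}}{160}\sqrt{\frac nr},\qquad\varepsilon=\frac u{100n}.$$

We have $m^{2/r}\le e^2m^{2/q}$ and $r\le2\min(q,\log m)$. Hence $u\ge1$ and $\varepsilon^2\ge c\psi_q(m)/n$.

*The distributions.* Write $\theta=(w,a,b)\in\mathbb R^r\times\mathbb R\times\mathbb R$, and pad the covariates with zeros if $d$ is larger. Fix $\sigma\in\{-1,0,1\}$. To sample from $P_\sigma$, draw $k\in\{1,\dots,r\}$, a sign $s$, and a row of the table, all uniformly and independently.

| Type | $x$ | $y$ | Loss |
|---|---|---|---|
| noise | $(se_k,0,0)$ | $1/2$ | $\frac12(\frac12-sw_k)_+^2$ |
| rectifier | $(-se_k,1,0)/\sqrt2$ | $0$ | $\frac14(sw_k-a)_+^2$ |
| hidden | $(0,1,\sigma)/\sqrt2$ | $\varepsilon/\sqrt2$ | $\frac14(\varepsilon-a-\sigma b)_+^2$ |

At $w=0$ and $a>0$, the noise gradients cancel in expectation and the rectifiers are inactive. The remaining stationarity equations are $6a=\varepsilon-a-\sigma b$ and $b=\sigma a$. So

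$$\theta^*_\sigma=\frac\varepsilon{7+\sigma^2}\,(0,1,\sigma).\tag{11}$$

Every gradient at this point has norm at most $1/2+\|\theta^*_\sigma\|\le1$. The Smoothness Condition holds.

*One machine.* Couple the three distributions by using the same draws of $k$, $s$ and type. Let $N_k^s$ and $R_k^s$ count the machine's noise and rectifier points with index $k$ and sign $s$. Put $G_k=N_k^+-N_k^-$.

Delete the hidden terms from the local objective, keeping the factor $1/n$. The minimizer of this reduced objective has the form $(w,a,0)$ and does not depend on $\sigma$. It satisfies

$$a=\frac1{2n}\sum_{k,s}R_k^s(sw_k-a)_+,\tag{12}$$

$$w_k=\frac1n\sum_ssN_k^s(\tfrac12-sw_k)_+-\frac1{2n}\sum_ssR_k^s(sw_k-a)_+.\tag{13}$$

By (12), $a\ge0$. For this fixed $a$, the right side of (13) is $1$-Lipschitz in $w_k$ and equals $G_k/(2n)$ at $w_k=0$. Therefore $|w_k|\ge|G_k|/(4n)$.

Chernoff's bound shows that, except with probability $3re^{-n/(48r)}\le1/(8m)$,

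$$R_k^s\ge\frac n{12r}\quad\text{and}\quad N_k^++N_k^-\ge\frac n{6r}\qquad\text{for all }k,s.\tag{14}$$

On this event, (12) gives $a\ge\frac1{24r}\sum_k(|w_k|-a)$. Hence

$$a\ge\frac1{100nr}\sum_k|G_k|.\tag{15}$$

Condition on the counts that appear in (14), and suppose (14) holds. The $G_k$ are then independent sums of fair signs, and each has largest atom at most $\sqrt{6r/n}$. Since $u\ge1$,

$$\mathbb Ee^{-|G_k|/u}\le(1+2u)\sqrt{6r/n}\le3u\sqrt{6r/n}.$$

Markov's inequality gives

$$\Pr\Big[\sum_k|G_k|\le ru\Big]\le\big(20u\sqrt{r/n}\big)^r\le\frac1{8m}.\tag{16}$$

So $a>\varepsilon$ with probability at least $1-1/(4m)$. When this happens, the hidden terms vanish at $(w,a,0)$. They are nonnegative everywhere, so $(w,a,0)$ is the actual local ERM for every $\sigma$.

*All machines.* With probability at least $3/4$, this holds on every machine. For (a), take $\sigma=0$ and drop the unused coordinate $b$. Every point of $\hat\Theta^{cvx}$ then has $a>\varepsilon$, while $\theta^*_0$ has $a=\varepsilon/7$.

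For (b), take $\sigma=\pm1$. On the same event, the local ERMs coincide under the two distributions and have $b=0$. The projected data therefore coincide as well. With shared randomness, a span-based estimator returns the same vector in both cases. By (11) the two targets are $\varepsilon/4$ apart, so one of the two errors is at least $\varepsilon/8$. □

**Consequence for the OWA analysis.** Under the reading in Section 4.1, Theorem 4 contradicts Corollary 1 of the OWA paper for every $d\ge5$. Lemma 1 of that paper divides only the deviation parameter by $m$ and leaves the trace term unchanged. The extra factor $m$ enters between its Equations 47 and 48.

**Other merging rules.** On the event in the proof, the hidden losses vanish on a neighborhood of $\hat\Theta^{cvx}$. So part (b) still holds if the estimator also receives every local support vector, and all derivatives of the local objectives at points of $\hat\Theta^{cvx}$. This covers Hessian-weighted averaging and one exact Newton step from the average.

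**Plain averaging.** Take the instance built for $m=3$, $q=1$ and $\sigma=0$. The $a$-coordinate of a local ERM is always nonnegative, and it exceeds $\varepsilon$ with probability at least $11/12$. Its bias is therefore at least $(11/12-1/7)\varepsilon\ge c/\sqrt n$. Averaging has MSE $\Omega(1/n)$ on this instance for any number of machines.

### 5.2. The Hinge Loss

Without smoothness, even the logarithmic gain disappears.

**Theorem 5.** *Let $\ell(y,u)=(y-u)_+$, $d\ge2+\log m$ and $n\ge C_0\log^2m$. There are two distributions with $\|x\|\le1$ such that every span-based estimator has $\|\hat\theta-\theta^*\|^2\ge c/n$ with probability at least $3/8$ under one of them.*

*Proof.* Take $r=\lceil\log m\rceil$, define $u$ as before, and set $\varepsilon=u\sqrt r/(4n)\ge c/\sqrt n$. Change the table in two places. Noise points get $y=1$, and rectifiers get $x=(-se_k,r^{-1/2},0)/\sqrt2$.

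For $\sigma=\pm1$, the target is $\theta^*_\sigma=\frac\varepsilon2(0,1,\sigma)$. Indeed, the hidden point sits at its kink there, and the slope $-3\varepsilon/\sqrt2\in[-1,0]$ gives stationarity.

The reduced local minimizer lies in the unit ball. On that ball, with $b=0$, the reduced objective equals a constant plus

$$F(w,a)=\frac{\|w\|^2+a^2}2-\frac1n\sum_kG_kw_k+\frac1{\sqrt2\,n}\sum_{k,s}R_k^s\Big(sw_k-\frac a{\sqrt r}\Big)_+.$$

By the Chernoff and Bernstein inequalities, with probability at least $1-1/(8m)$ both (14) holds and $\max_k|G_k|\le n/(17r)$. Then $|G_k|\le R_k^s/\sqrt2$ for all $k,s$. Consequently

$$F(w,a)\ge-ag,\qquad\text{where }g=\frac1{n\sqrt r}\sum_k|G_k|.$$

The point with $a=g/2$ and $w_k=\operatorname{sign}(G_k)\,g/(2\sqrt r)$ has $F\le-g^2/4$. So the minimizer has $a\ge g/4$ whenever $g>0$. By (16), $a>\varepsilon$ with probability at least $1-1/(4m)$. The rest is the proof of Theorem 4(b). □

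### 5.3. Leaving the Span

The obstacle in Theorem 4 is the content of OWA's messages, and shorter messages can avoid it. Let machine $i$ send $\hat\theta_i$ together with its first data point $z_i$. Following the gradient correction of Shamir et al. (2014), define

$$\tilde\theta=\arg\min_\theta\frac1m\sum_{i=1}^m\Big[f(\theta,z_i)-\langle\nabla f(\hat\theta_i,z_i),\theta\rangle\Big].\tag{17}$$

**Proposition 1.** *Under the Smoothness Condition, $\mathbb E\|\tilde\theta-\theta^*\|^2\le4/(mn)$.*

*Proof.* Let $\zeta_i=\nabla f(\theta^*,z_i)-\nabla f(\hat\theta_i,z_i)$. Exchangeability within $Z_i$ gives $\mathbb E\nabla f(\hat\theta_i,z_i)=\mathbb E\nabla L_{Z_i}(\hat\theta_i)=0$. So the $\zeta_i$ are independent and centered, with $\|\zeta_i\|\le2\|\hat\theta_i-\theta^*\|$.

The objective in (17) is $1$-strongly convex, and its gradient at $\theta^*$ is $\frac1m\sum_i\zeta_i$. The claim follows from (4). □

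## 6. CONCLUSION

Under the Smoothness Condition, with $d\ge2+\log m$ and $n\ge C\log^2m$, OWA's second round improves the worst-case MSE of averaging by a factor of order $\log m$. No span-based estimator improves it further. For convex weights, (1) gives the exact rate in every dimension $d\ge2$ once $n$ is large enough.

For signed weights in fixed dimension, our bounds leave the exponent of $1/m$ between $2/(d-1)$ and $2/(d-2)$. In particular, we do not know whether OWA attains the pooled rate when $d=4$.

## References

Anonymous. Optimal distributed learning with two rounds of communication. Manuscript.

J. Beck. On a geometric problem of Erdős, Sárközy, and Szemerédi concerning vector sums. *European Journal of Combinatorics*, 1983.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

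E. Dobriban and Y. Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *JMLR*, 2020.

S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 2023. arXiv:2101.04250.

M. Izbicki and C. R. Shelton. Distributed learning of non-convex linear models with one round of communication. *ECML PKDD*, 2019.

M. Kamp, M. Boley, O. Missura, and T. Gärtner. Effective parallelisation for machine learning. *NeurIPS*, 2017.

A. K. Kuchibhotla. Median bias of M-estimators. arXiv:2106.00164, 2021.

J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'IHP, Probabilités et Statistiques*, 2013.

Q. Liu and A. Ihler. Distributed estimation, information loss and exponential families. *NeurIPS*, 2014.

F. Lu, R. R. Curtin, E. Raff, F. Ferraro, and J. Holt. Optimizing the optimal weighted average: Efficient distributed sparse classification. arXiv:2406.01753, 2024.

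S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

S. Salehkaleybar, A. Sharifnassab, and S. J. Golestani. One-shot federated learning: Theoretical limits and algorithms to achieve them. *JMLR*, 2021.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

P. Tepavčević, D. Jakovetić, and M. Savić. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700, 2026.

Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

## Appendix: Proof of Lemma 1

*Matrix estimates.* Put $B=nK^{-1}$ and $M_j=(B+(n-j)V)^{-1}$ for $0\le j\le n$. Then $\operatorname{tr}B^{-1}=\delta^2/(100U)$, so $\|M_j\|\le\delta^2$.

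The eigenvalues $\lambda$ of $B^{-1/2}VB^{-1/2}$ lie in $[0,\delta^2]$, and $\Lambda=\sum_\lambda\log(1+n\lambda)$. For each such $\lambda$,

$$1+(k+1)\lambda\le(1+\delta)(1+k\lambda),\qquad\sum_{k=1}^n\frac\lambda{1+k\lambda}\le\log(1+n\lambda).$$

Diagonalizing $B^{-1/2}VB^{-1/2}$ therefore gives

$$M_{j+1}VM_{j+1}\preceq2(M_{j+1}-M_j),\tag{18}$$

$$\sum_{j<n}\operatorname{tr}(VM_j)\le\Lambda,\qquad\sum_{j<n}\operatorname{tr}(VM_{j+1})\le(1+\delta)\Lambda.\tag{19}$$

The Woodbury identity gives

$$nM_0=(K^{-1}+V)^{-1}=K-K\Gamma K.\tag{20}$$

In particular $\Gamma\preceq K^{-1}$.

*Construction and part 1.* Write $\xi_i=\xi(z_i)$ and

$$h_j=M_j\Big(\sqrt n\,\mu-\sum_{i\le j}\xi_i\Big).$$

Let $T$ be the first $j$ with $\|h_j\|>\delta$, or $n$ if there is none. For $j<T$, draw $z_{j+1}$ with density $1+\langle h_j,\xi(z)\rangle$ with respect to $P$. For $j\ge T$, draw it from $P$. These densities integrate to one and lie in $[1-\delta,1+\delta]$. This defines $Q$ and proves part 1. All expectations below are under $Q$.

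*Part 2.* For $j<T$, let $\eta_j=\xi_{j+1}-Vh_j$. It has conditional mean zero, conditional covariance at most $(1+\delta)V$, and norm at most $2$. Since $M_j^{-1}=M_{j+1}^{-1}+V$,

$$h_{j+1}=h_j-M_{j+1}\eta_j.\tag{21}$$

So $g_j=h_{\min(j,T)}$ is a martingale. By (18), $\operatorname{Cov}g_j\preceq4(M_j-M_0)$. Its starting point satisfies

$$h_0^{\mathsf T}(B+nV)h_0=n\mu^{\mathsf T}M_0\mu\le U.\tag{22}$$

Hence $\mathbb E\|g_n\|^2\le(U+4)\operatorname{tr}B^{-1}\le\delta^2/20$, and $Q[T<n]\le1/20$.

Define $\tilde S=\mu-Bg_n/\sqrt n$. It equals $S$ when $T=n$. By (20),

$$\mathbb E\tilde S=\mu-BM_0\mu=\Gamma K\mu,\qquad\operatorname{Cov}\tilde S\preceq\frac4n(B-BM_0B)=4\Gamma.$$

*Part 3.* Let $\Phi_j=\frac12h_j^{\mathsf T}M_j^{-1}h_j\ge0$. By (22), $\Phi_0\le U/2$. For $j<T$, put

$$t_j=\langle h_j,\xi_{j+1}\rangle,\qquad a_j=h_j^{\mathsf T}Vh_j,\qquad b_j=\operatorname{tr}(VM_{j+1}).$$

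Expanding with (21) gives

$$\Phi_{j+1}-\Phi_j=\tfrac12a_j-t_j+\tfrac12\eta_j^{\mathsf T}M_{j+1}\eta_j.$$

For $|t|\le\delta$ we have $\log(1+t)\le t-\frac12(1-\delta)t^2$. Summing over $j<T$ and using $\Phi_T\ge0$,

$$\log\frac{dQ}{dP^n}\le\frac U2+\frac12\sum_{j<T}W_j,\qquad W_j=a_j-(1-\delta)t_j^2+\eta_j^{\mathsf T}M_{j+1}\eta_j.\tag{23}$$

The conditional mean of $t_j^2$ lies between $(1-\delta)a_j$ and $(1+\delta)a_j$. Also $t_j^2\le\delta^2$ and $0\le\eta_j^{\mathsf T}M_{j+1}\eta_j\le4\delta^2$. It follows that

$$\mathbb E[W_j\mid z_1,\dots,z_j]\le2\delta a_j+(1+\delta)b_j,\qquad\operatorname{Var}[W_j\mid z_1,\dots,z_j]\le8\delta^2(a_j+b_j).$$

By (19), (22) and the covariance bound for $g_j$,

$$\mathbb E\sum_{j<T}a_j\le U+4\Lambda,\qquad\sum_{j<T}b_j\le(1+\delta)\Lambda.$$

Split $\sum_{j<T}W_j$ into the sum of its conditional means and a martingale. The first part is at most $2\delta\sum_{j<T}a_j+(1+\delta)^2\Lambda$. The second has mean absolute value at most $\delta\sqrt{8(U+6\Lambda)}$. Since $U\ge1$, inequality (23) yields

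$$\mathbb E\Big(\log\frac{dQ}{dP^n}-\frac\Lambda2\Big)_+\le C(U+\delta\Lambda).$$

By Markov's inequality, $\log(dQ/dP^n)\le\Lambda/2+4C(U+\delta\Lambda)$ with $Q$-probability at least $3/4$. If $Q[E]\ge1/2$, the intersection of this event with $E$ has $Q$-probability at least $1/4$. Therefore

$$P^n[E]\ge\tfrac14\exp\big(-\Lambda/2-4C(U+\delta\Lambda)\big).$$

Enlarging $C$ absorbs the factor $1/4$. □
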